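# EXPLICIT REPRESENTATION OF PREDICTOR COEFFICIENTS OF RANDOM FIELDS AND THEIR RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

For a stationary random field on $\mathbf Z^\nu$, we express the coefficients of the best linear predictor from a finite window as an explicit series built from the MA and AR coefficients of half-spaces. If the field is minimal, the window may have any shape. If $\nu\ge2$ and the window is convex, the spectral density may have isolated zeros of any order. Under Muckenhoupt's condition the series converges geometrically. For fields with finitely many power-type spectral singularities, we show that the coefficients approach their limits at the rate of the inverse volume of the window, and we identify the constant. This extends the representation and the rate theorem of Inoue and Kasahara to every dimension.

**1. Introduction.** Let $\{X_k:k\in\mathbf Z^\nu\}$ be a centered, weakly stationary random field with spectral density $w$. Given a finite set $W\subset\mathbf Z^\nu\setminus\{0\}$, called the *window*, write the best linear predictor of $X_0$ from $\{X_{-j}:j\in W\}$ as

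$$\sum_{j\in W}\phi_{W,j}X_{-j}.\tag{1.1}$$

For $\nu=1$ and $W=\{1,\dots,n\}$, Inoue and Kasahara [9] represented the coefficients $\phi_{n,j}=\phi_{W,j}$ as a series in the MA coefficients $c_k$ and the AR coefficients $a_k$. Following [7], they projected alternately onto the infinite past and the infinite future. Suppose that

$$c_n\sim n^{d-1}\ell(n),\qquad a_n\sim \frac{d\sin(\pi d)}{\pi\, n^{1+d}\ell(n)},\tag{1.2}$$

with $0<d<1/2$ and $\ell$ slowly varying. Then their series gives, for $\phi_j=c_0a_j$,

$$\lim_{n\to\infty}n(\phi_{n,j}-\phi_j)=d^2\sum_{u\ge j}\phi_u.\tag{1.3}$$

Inoue, Kasahara and Pourahmadi [10] extended the representation to minimal multivariate processes by using the Fourier coefficients of the phase function. Inoue [8] and Inoue and Yang [11] carried the method over to inverses of block Toeplitz matrices. Asymptotics of finite predictors have been obtained by other methods for smooth Fisher–Hartwig densities [4, 19] and for fractional Gaussian noise [2].

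All this work concerns an interval in $\mathbf Z$. For random fields, prediction from a half-space was solved by Helson and Lowdenslager [5]. Some problems with a quarter-plane past are treated in [12], and Baxter's inequality for short memory fields is proved in [16]. We know of no counterpart of the representation or of (1.3) for $\nu\ge2$.

Our main result, Theorem 2.4, is such a representation, in every dimension and for vector-valued fields. We write the window as an intersection of half-spaces, each with its own spectral factorization, and of complements of points, and we project onto these sets cyclically. For an interval in $\mathbf Z$ this gives the series of [9, 10]. A new phenomenon appears for $\nu\ge2$: isolated zeros of $w$ of any order are harmless, although on $\mathbf Z$ a double zero already destroys the underlying intersection property. Under Muckenhoupt's condition the theorem also covers infinite windows such as quarter-planes. Under the same condition the series for a bounded window converges geometrically, and for $\nu\le2$ it does so uniformly in the size of a polygonal window (Theorem 2.6).

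Our second result, Theorem 3.5, extends (1.3). Let the window be the lexicographically positive part of $n\Omega$, where $\Omega$ is a convex body. If $w$ has singularities of orders $d_\mu<\nu/2$ at frequencies $\theta_1,\dots,\theta_s$, then

$$\lim_{n\to\infty}n^\nu(\phi_{n,j}-\phi_j)=\sum_{\mu=1}^s\kappa_\mu\, e^{-ij\cdot\theta_\mu}\Big(1-\sum_{0\prec k\prec j}\phi_ke^{ik\cdot\theta_\mu}\Big).\tag{1.4}$$

Here $\kappa_\mu>0$ is the value of an extremal problem for entire functions. For $\nu=1$ and a symmetric singularity it equals $d_\mu^2$; for $\nu\ge2$ we have no closed form. The hypothesis is a mean square condition on the Fourier coefficients of $\log w$, whose error term cannot be relaxed from $o$ to $O$. For $\nu=1$ it is strictly weaker than (1.2), and it permits every $d<1/2$.

The use of alternating projections in prediction goes back at least to Salehi [20]. We also borrow the stable decomposition argument of Lions [15] and Mosco's convergence of subspaces [17]. Comparison with an extremal problem for entire functions is familiar from the study of Christoffel functions [14].

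Section 2 contains the representation and Section 3 the proof of (1.4).

**2. Predictor coefficients for general windows.** Let $m$ be normalized Haar measure on $\mathbf T^\nu=\mathbf R^\nu/2\pi\mathbf Z^\nu$. Put $e_u(\lambda)=e^{iu\cdot\lambda}$ and $\hat f(u)=\int f\bar e_u\,dm$. The *spectrum* of $f$ is the support of $\hat f$. In this section the field is $\mathbf C^q$-valued, with

$$E[X_{-u}X_{-v}^*]=\int e_{u-v}w\,dm,\qquad \log\det w\in L^1.$$

Let $H$ be the Hilbert space of row vector functions $f$ with $\|f\|^2=\int fwf^*dm<\infty$. Let $H_S$ be the closure of the trigonometric polynomials with spectrum in $S$, and $P_S$ the orthogonal projection onto $H_S$. Operators act on matrix functions row by row, and $\langle f,g\rangle=\int fwg^*dm$. Under the correspondence $X_{-u}\leftrightarrow e_uI$, the predictor (1.1) becomes $P_WI=\sum_{j\in W}\phi_{W,j}e_j$.

The field is *minimal* if $w^{-1}\in L^1$. In that case $H$ embeds continuously in $L^1$, by the Schwarz inequality. We call $w$ a *Muckenhoupt weight* if

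$$\sup_Q\|(w)_Q^{1/2}(w^{-1})_Q^{1/2}\|<\infty,$$

where $(\cdot)_Q$ is the average over a cube $Q\subset\mathbf R^\nu$. This implies minimality.

2.1. *Elementary sets.* An ordered orthonormal basis of $\mathbf R^\nu$ defines a lexicographic order $\prec$ on $\mathbf Z^\nu$. A *half-space* is a nonempty proper subset $S$ such that, for an order of this kind, $u\in S$ and $v\succ u$ imply $v\in S$. If $\xi$ is the first basis vector, then

$$\{u:\xi\cdot u>b\}\subset S\subset\{u:\xi\cdot u\ge b\},\qquad b=\inf_{u\in S}\xi\cdot u.$$

We call $\xi$ the *normal* and $b$ the *level* of $S$.

Let $\Sigma$ be the Gram matrix of $I-P_{\{u\succ0\}}I$. It is nonsingular. Indeed, if $f$ is a matrix polynomial and $f-I$ has spectrum in $\{u\succ0\}$, then $\int\log|\det f|\,dm\ge0$ by Jensen's inequality for half-spaces [5]. Concavity of $\log\det$ then gives $\log\det\Sigma\ge\int\log\det w\,dm$. With $S$ we associate

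$$p=\Sigma^{-1/2}(I-P_{\{u\succ0\}}I),\qquad h=wp^*.$$

For a minimal field we also use *punctured lattices* $S=\mathbf Z^\nu\setminus\{u\}$. For these we put

$$p=\Big(\int w^{-1}dm\Big)^{-1/2}w^{-1},\qquad h=wp^*,$$

so that $h$ is constant. Half-spaces and, in the minimal case, punctured lattices are called *elementary sets*. The following lemma is classical.

LEMMA 2.1. *If $S$ is elementary, the rows of $e_up$, $u\notin S$, form an orthonormal basis of $H_S^\perp$. For a half-space, $h=p^{-1}$, $w=hh^*$, the spectrum of $h$ lies in $\{u\succeq0\}$, and $\hat h(0)=\Sigma^{1/2}$.*

PROOF. For a half-space, $\langle e_up,p\rangle=\delta_{u0}I$, so $pwp^*=I$. Hence $f\mapsto fp$ is unitary from $L^2$ onto $H$, and the rows of all the $e_up$ form an orthonormal basis. They lie in $H_S$ for $u\in S$ and are orthogonal to $H_S$ otherwise. The assertions on $\hat h$ follow from $\hat h(u)=\langle e_{-u}I,p\rangle$.

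For a punctured lattice, $f\perp H_S$ if and only if the spectrum of $fw$ lies in $\{u\}$. This gives the assertion. □

The *MA coefficients* of $S$ are $c_u=\hat h(u)$. For a minimal field, the *AR coefficients* are $a_u=-\hat p(u)$.

Without minimality $p$ need not be integrable, and we insert a *taper*. This is a bounded scalar function $\zeta$ such that

$$|\zeta|^2w^{-1}\in L^1,\qquad \hat\zeta(j-u)=\delta_{ju}\quad(j\in W,\ u\in W\cup\{0\}).\tag{2.1}$$

A taper exists for each finite $W$, because exponentials are linearly independent on a set of positive measure on which $w^{-1}$ is bounded. We put $a_u=-\widehat{\zeta p}(u)$, always choosing $\zeta=1$ in the minimal case. By the Schwarz inequality, $f\mapsto\zeta f$ is bounded from $H$ to $L^1$.

2.2. *The intersection property.* For a function $\omega$ on $\mathbf Z^\nu$, let $\omega(D)$ multiply $\hat f(u)$ by $\omega(u)$. We use the theorem that Calderón–Zygmund operators are bounded on $L^2(\mathbf R^\nu,w)$ for every matrix Muckenhoupt weight $w$; see [18].

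LEMMA 2.2. *Let $w$ be a Muckenhoupt weight. Let $\omega$ be a function on $\mathbf R^\nu$, smooth off a point $t_0$, with $|\omega|\le C_0$ and $|\partial^\alpha\omega(t)|\le C_\alpha|t-t_0|^{-|\alpha|}$ for all $\alpha$. Then $\omega(D)$ is bounded on $H$, with a bound depending only on $w$ and the constants $C_\alpha$.*

PROOF. The projections onto single frequencies are uniformly bounded on $H$. If $t_0$ is a lattice point, we may therefore cut $\omega$ off smoothly near $t_0$. Thus we may assume that $\omega$ is smooth near each lattice point.

On $\mathbf R^\nu$, the multiplier $\omega$ is a Calderón–Zygmund operator conjugated by a modulation, so it is bounded on $L^2(\mathbf R^\nu,w)$. We transfer the bound as in de Leeuw [3]. Apply the operator to $f(\lambda)\varphi(\varepsilon\lambda)$, where $f$ is a trigonometric polynomial and $\hat\varphi\in C_c^\infty$. The result is $\sum_u\hat f(u)e_u(\lambda)\varphi_{u,\varepsilon}(\varepsilon\lambda)$, where $\varphi_{u,\varepsilon}\to\omega(u)\varphi$ in the Schwartz space. Multiply the squared norms by $\varepsilon^\nu$ and let $\varepsilon\to0$. □

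From now on, $W=S_1\cap\dots\cap S_r$ with $r\ge2$ elementary sets, and $0\notin W$. We consider three conditions.

- **(a)** The field is minimal and $W$ is finite.
- **(b)** The function $w^{-1}$ is integrable on almost every circle in each coordinate direction. All the $S_i$ are half-spaces, and every coordinate vector and its negative occur among their normals.
- **(c)** The density $w$ is a Muckenhoupt weight. Here $W$ may be infinite.

Every finite window can be written as in (a), by removing points from a box. Every finite window that contains all lattice points of its convex hull can be written as in (b).

PROPOSITION 2.3. *Each of* (a), (b), (c) *implies $H_{S_1}\cap\dots\cap H_{S_r}=H_W$.*

PROOF. Let $f$ belong to the intersection. In cases (a) and (c), the embedding $H\subset L^1$ shows that $f$ has spectrum in $W$. This settles (a).

For (c), take $\chi\in C_c^\infty$ equal to $1$ near $0$. The operators $\chi(D/N)$ are uniformly bounded by Lemma 2.2, so they converge strongly to the identity. Hence

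$$H_W=\{f\in H:\text{the spectrum of $f$ lies in }W\}.\tag{2.2}$$

Assume (b), and write $\lambda=(\lambda_1,\lambda')$. For some $N$, the function $f$ is a limit of polynomials with spectrum in $\{u_1\ge-N\}$. For almost every $\lambda'$, a subsequence converges in $L^2(w(\cdot,\lambda'))$, and hence in $L^1(\mathbf T)$. The same holds for $\{u_1\le N\}$. So $f(\cdot,\lambda')$ is a trigonometric polynomial of degree at most $N$.

This applies to every coordinate. Use Lagrange interpolation at $2N+1$ nodes in each variable in turn. By Fubini's theorem, for almost every choice of nodes, $f$ agrees almost everywhere with the resulting trigonometric polynomial.

If $f\ne0$, let $u$ be the least point of its spectrum in the order of $S_i$. With $p$ and $\Sigma$ belonging to $S_i$, Lemma 2.1 gives $\langle f,e_up\rangle=\hat f(u)\Sigma^{1/2}\ne0$. Hence $u\in S_i$, and the whole spectrum lies in $S_i$. As $i$ is arbitrary, $f\in H_W$. □

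For infinite $W$ in case (c), we define $\phi_{W,j}$ as the $j$th Fourier coefficient of $P_WI$. By the preceding proof, $P_WI=\lim_N\sum_j\chi(j/N)\phi_{W,j}e_j$.

2.3. *The series.* Extend the list of sets periodically by $S_{k+r}=S_k$. Let $p_k,h_k,c^k_u,a^k_u$ be the objects attached to $S_k$, and put

$$\beta^{lk}_u=-\widehat{p_lh_k}(u).$$

For two half-spaces and a minimal field, $\beta^{lk}_u=\sum_va^l_vc^k_{u-v}$. Define recursively, for $k\ge1$ and $u\notin S_k$,

$$y_k(u)=1_{\{k\le r\}}\,c^k_u+\sum_{l=\max(1,k-r+1)}^{k-1}\ \sum_{v\notin S_l}y_l(v)\,\beta^{lk}_{u-v},\tag{2.3}$$

and set

$$g_k(j)=\sum_{u\notin S_k}y_k(u)\,a^k_{j-u}.\tag{2.4}$$

We use the following result ([1], Theorem 4.3), which strengthens Halperin's theorem on cyclic projections. If $T$ is a product of finitely many orthogonal projections, and $P$ projects onto the intersection of their ranges, then $\sum_{i\ge0}(T^ix-T^{i+1}x)$ converges unconditionally to $x-Px$ for every $x$.

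THEOREM 2.4. *Assume* (a), (b) *or* (c). *Then the sums in* (2.3) *and* (2.4) *converge absolutely, and*

$$\phi_{W,j}=\sum_{k=1}^\infty g_k(j),\qquad j\in W.\tag{2.5}$$

*The series converges absolutely when its terms are grouped in consecutive blocks of length $r$. The prediction error covariance equals $\sum_k\sum_{u\notin S_k}y_k(u)y_k(u)^*$.*

PROOF. Put $Y_0=I$ and $Y_k=P_{S_k}Y_{k-1}$. By Lemma 2.1,

$$Y_k=Y_{k-1}-\sum_{u\notin S_k}\tilde y_k(u)e_up_k,\qquad \tilde y_k(u)=\langle Y_{k-1},e_up_k\rangle,\tag{2.6}$$

and $\tilde y_k$ is square summable. We have

$$\langle I,e_up_k\rangle=c^k_u,\qquad \langle e_vp_l,e_up_k\rangle=-\beta^{lk}_{u-v}.$$

If $k\le r$, expand $Y_{k-1}$ by (2.6) back to $Y_0$. If $k>r$, expand it back to $Y_{k-r}$, which lies in $H_{S_k}$ and is therefore orthogonal to $e_up_k$. In both cases we obtain (2.3) for $\tilde y_k$. Hence $\tilde y_k=y_k$.

Each sum over the complement of an elementary set either has one term or pairs two square summable sequences. It therefore converges absolutely.

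Put $J(f)=\widehat{\zeta f}(j)$, which is continuous on $H$. By (2.6), $J(Y_k-Y_{k-1})=g_k(j)$. By (2.1), $J(I)=0$ and $J(P_WI)=\phi_{W,j}$. The quoted theorem and Proposition 2.3 show that $\sum_i(Y_{(i+1)r}-Y_{ir})$ converges unconditionally to $P_WI-I$. The distance from $Y_k$ to $P_WI$ is nonincreasing in $k$, so $Y_k\to P_WI$. Applying $J$ gives (2.5) and the absolute convergence of the grouped series.

Finally, by (2.6), the $k$th step lowers the Gram matrix of $Y_{k-1}$ by $\sum_uy_k(u)y_k(u)^*$. Summing over $k$ gives the last assertion. □

Take $\nu=q=1$, $S_1=[1,\infty)$ and $S_2=(-\infty,n]$. For a real minimal process, $\beta^{12}_u=\sum_vc_va_{v+u}$, and $g_k(j)$ is the term $g_k(n,j)$ of [9], Theorem 2.9.

EXAMPLE 2.5. For $d<\nu/2$, let

$$w_d(\lambda)=\Big\{\sum_{i=1}^\nu4\sin^2(\lambda_i/2)\Big\}^{-d}.$$

This is a Muckenhoupt weight when $|d|<\nu/2$. If $\nu=1$ and $d<-1/2$, the intersection property fails, since $e_1/(1-e_1)$ belongs to both $H_{[1,\infty)}$ and $H_{(-\infty,0]}$. If $\nu\ge2$, almost every coordinate circle misses the origin, so case (b) applies for every $d$. When the field is not minimal, one may take $\zeta=(1-e^{iN\lambda_1})^M$ with $M$ and $N$ large.

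2.4. *Geometric convergence.*

THEOREM 2.6. *Let $w$ be a Muckenhoupt weight.*

(i) *Suppose that for every $t\ne0$, some half-space among the $S_i$ has a normal with $\xi_i\cdot t<0$. Then there are $C<\infty$ and $\rho<1$ such that $\|g_k(j)\|\le C\rho^k$ for all $k$ and $j$.*

(ii) *Let $\nu\le2$. Let $\xi_1,\dots,\xi_r$ be distinct unit vectors such that $\bigcap_i\{t:\xi_i\cdot t\ge b_i\}$ is bounded and has nonempty interior. If each $S_i$ is a half-space with normal $\xi_i$ and level $nb_i$, then $C$ and $\rho$ can be chosen independently of $n\ge1$.*

PROOF. Suppose we have functions $\psi_i$ on $\mathbf Z^\nu$ such that

$$\sum_i\psi_i=1\ \text{ off }W,\qquad \psi_i=0\ \text{ on }S_i\setminus W,\qquad\|\psi_i(D)\|\le C_1.\tag{2.7}$$

For $f\in H$, the function $f-\sum_i\psi_i(D)(f-P_{S_i}f)$ has spectrum in $W$. If $f\perp H_W$, then (2.2) gives $\|f\|\le C_1\sum_i\|f-P_{S_i}f\|$.

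Put $f_0=f$ and $f_i=P_{S_i}f_{i-1}$. Then

$$\|f-P_{S_i}f\|^2\le\|f-f_i\|^2\le r\sum_{l=1}^r\|f_l-f_{l-1}\|^2=r(\|f\|^2-\|f_r\|^2).$$

Thus $\|f_r\|^2\le(1-C_1^{-2}r^{-3})\|f\|^2$. Since $f_r\perp H_W$, we may iterate, starting from the rows of $I-P_WI$. This gives a geometric bound for $Y_k-Y_{k-1}$, and hence for $g_k(j)$. It remains to construct the $\psi_i$.

(i) For small $\varepsilon>0$, the cones $\{\xi_i\cdot t<-\varepsilon|t|\}$ cover $\mathbf R^\nu\setminus\{0\}$. Choose a subordinate smooth partition of unity $\omega_i$, homogeneous of degree $0$, with $\omega_i=0$ when $S_i$ is a punctured lattice. Then $\omega_i$ vanishes at all but finitely many points of $S_i$. Changing finitely many values gives (2.7), by Lemma 2.2.

(ii) Keep these $\omega_i$. Fix $R>\max_i|b_i|/\varepsilon$ and a function $\eta\in C_c^\infty(\{|t|<2R\})$ equal to $1$ on $\{|t|\le R\}$.

For $i<l$, we choose $\omega_{il}$ so that, for $|u|<2Rn$, the value $\omega_{il}(u/n)$ is $1$ on $S_l\setminus S_i$ and $0$ on $S_i\setminus S_l$. There are two cases.

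- If $\xi_l\ne-\xi_i$, the two sets, divided by $n$, lie in fixed opposite closed sectors that meet only at their apex. Take $\omega_{il}$ smooth and homogeneous of degree $0$ about the apex, and give it the required value at the apex itself.
- If $\xi_l=-\xi_i$, they lie in two fixed disjoint closed half-planes or half-lines. Take $\omega_{il}\in C_c^\infty$.

Put $\pi_i=\prod_{l>i}\omega_{il}$ and

$$\psi_i(u)=\Big[(1-\eta)\omega_i+\eta\,\pi_i\prod_{l<i}(1-\pi_l)\Big](u/n).$$

By Lemma 2.2, $\|\psi_i(D)\|$ is bounded independently of $n$. The first term vanishes on $S_i$, by the choice of $R$.

For the second term, let $u\notin W$ and $|u|<2Rn$. Let $i^*$ be the largest index with $u\notin S_{i^*}$. Then $\pi_{i^*}(u/n)=1$, so the products $\pi_i\prod_{l<i}(1-\pi_l)$ sum to $1$ at $u/n$ and vanish there for $i>i^*$. If $i<i^*$ and $u\in S_i$, then $\omega_{ii^*}(u/n)=0$. This proves (2.7). □

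**3. The rate of convergence for singular spectral densities.** In this section $q=1$, and $\prec$ is the standard lexicographic order. Fix a compact convex set $\Omega\subset\mathbf R^\nu$ with $0$ in its interior, and put

$$\Omega_+=\{t\in\Omega:t_1\ge0\},\qquad W_n=\{k\in n\Omega\cap\mathbf Z^\nu:k\succ0\}.$$

Write $\phi_{n,j}=\phi_{W_n,j}$, and let $\sigma_n^2$ be the corresponding prediction error variance.

Let $L_k=\widehat{\log w}(k)$. The error variance for the infinite window $\{k\succ0\}$ is $\sigma^2=e^{L_0}$ [5]. Multiplying $w$ by a constant, we assume $L_0=0$.

3.1. *The hypothesis and the limiting problem.* Let $\mathcal B$ be the class of $U\in L^2(\mathbf T^\nu)$ with $\sum_{|k|>n}|\hat U(k)|^2=o(n^{-\nu})$. We assume the following throughout.

**(C)** There are distinct points $\theta_1,\dots,\theta_s\in\mathbf T^\nu$ and $U\in\mathcal B$ such that

$$L_k=\sum_{\mu=1}^se^{-ik\cdot\theta_\mu}\Lambda_\mu(k)+\hat U(k),\qquad k\ne0.$$

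Each $\Lambda_\mu$ is $C^1$ on $\mathbf R^\nu\setminus\{0\}$ and homogeneous of degree $-\nu$, with

$$\Lambda_\mu(-t)=\overline{\Lambda_\mu(t)},\qquad d_\mu:=\frac12\int_{|t|=1}\Lambda_\mu<\frac\nu2.$$

For example, let $w$ be smooth and positive off the $\theta_\mu$. Suppose that near each $\theta_\mu$ it is a function of $\lambda-\theta_\mu$ that is homogeneous of degree $-2d_\mu$. Then (C) holds, with $\Lambda_\mu$ given by the Fourier transform of the logarithm of that homogeneous function. Condition (C) persists when $w$ is multiplied by $e^V$ for any real $V\in\mathcal B$. Example 2.5 satisfies (C) with $s=1$, $\theta_1=0$ and $\Lambda_1(t)=2d/(|\mathbf S^{\nu-1}|\,|t|^\nu)$.

Define $h_\mu=\exp(A^\mu+B^\mu)$ on $\mathbf R^\nu$ by

$$A^\mu(x)=\int_{t_1>0,\,|t|\le1}\Lambda_\mu(t)(e^{it\cdot x}-1)\,dt,\qquad B^\mu(x)=\int_{t_1>0,\,|t|>1}\Lambda_\mu(t)e^{it\cdot x}\,dt,$$

the second integral being an $L^2$ Fourier transform. A change of variables gives, for $\tau>0$ and almost every $x$,

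$$h_\mu(\tau x)=\tau^{-\delta_\mu}h_\mu(x),\qquad\delta_\mu=\int_{|t|=1,\,t_1>0}\Lambda_\mu,\qquad\operatorname{Re}\delta_\mu=d_\mu.\tag{3.1}$$

Let $\mathcal E$ be the space of functions whose Fourier transform is a distribution supported in $\Omega_+$. These functions are entire and grow at most polynomially on $\mathbf R^\nu$. Put

$$\kappa_\mu=\inf_{f\in\mathcal E}\ \frac1{(2\pi)^\nu}\int_{\mathbf R^\nu}|1-h_\mu f|^2dx.\tag{3.2}$$

This number depends only on $\Lambda_\mu$ and $\Omega$.

Next put

$$F=\sum_{k\succ0}L_ke_k,\qquad h=e^F,\qquad F_j=\sum_{0\prec k\preceq j}L_ke_k\quad(j\succ0),$$

so that $w=|h|^2$. Let $\mathcal A$ consist of the elements of $\mathcal B$ with absolutely summable Fourier coefficients. It is a Banach algebra under a norm equivalent to

$$\|\hat V\|_{\ell^1}+\sup_{n>0}n^{\nu/2}\|\hat V1_{\{|k|>n\}}\|_{\ell^2}.$$

This follows from Young's inequality, since $|k+l|>n$ forces $|k|>n/2$ or $|l|>n/2$.

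The spectrum of $F_j$ lies in finitely many hyperplanes $k_1=\text{const}$. These contain $O(N^{\nu-1})$ lattice points of the *shell* $N<|k|\le2N$. Hence (C) gives $F_j\in\mathcal B$, and the Schwarz inequality bounds the $\ell^1$ norm of its coefficients on a shell by $O(N^{-1/2})$. Thus $F_j$ and $e^{-F_j}$ belong to $\mathcal A$.

We define the *infinite predictor coefficients* by

$$\phi_j=-\widehat{e^{-F_j}}(j).$$

Then $-\phi_k$ is the $k$th coefficient of $e^{-F_j}$ for all $0\prec k\preceq j$. For a minimal field, $\phi_j=c_0a_j$. Finally, put

$$\Phi_n=1-\sum_{j\in W_n}\phi_{n,j}e_j,\qquad R_n=1-h\Phi_n,\qquad G_j=e_j-\sum_{0\prec k\prec j}\bar\phi_ke_{j-k}.$$

The function $G_j$ belongs to $\mathcal A$ and has spectrum in $\{k\succ0\}$.

LEMMA 3.1. *The function $R_n$ is orthogonal to $hH_{W_n}$ in $L^2(m)$, and, for $j\in W_n$,*

$$\sigma_n^2-1=\int|R_n|^2dm,\qquad\phi_{n,j}-\phi_j=\int R_n\overline{G_j}\,dm.$$

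PROOF. By Jensen's inequality, the exponentials of the Fejér means of $F$ are bounded in $L^2$. They converge to $h$ in measure, hence weakly. So $h-1$ has spectrum in $\{k\succ0\}$. Since $F_j$ is bounded, the same argument shows that $e^{F-F_j}-1$ has spectrum in $\{k\succ j\}$.

Thus $1$ is orthogonal to $hH_{W_n}$, and so is $h\Phi_n$, by the normal equations. As $h\Phi_n$ has mean $1$, the first identity follows.

For the second, consider

$$R_ne^{-F_j}=e^{-F_j}-\Phi_ne^{F-F_j}.$$

The $j$th coefficient of the right side is $\phi_{n,j}-\phi_j$. That of the left side is $\int R_n\overline{G_j}\,dm$, because $R_n$ has spectrum in $\{k\succ0\}$. □

3.2. *Rescaling near the singularities.* For a function $f$ on the torus, put

$$\|f\|_{n,\gamma}=\Big(n^\nu\int|f|^\gamma dm\Big)^{1/\gamma},\qquad f^{[\mu]}(x)=f(\theta_\mu+x/n).$$

Let $D_{n,M}$ be the set of points at distance more than $M/n$ from every $\theta_\mu$. We call a sequence $(f_n)$ *concentrated* if $\|f_n\|_{n,2}$ is bounded and

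$$\lim_{M\to\infty}\limsup_{n\to\infty}\|f_n1_{D_{n,M}}\|_{n,2}=0.$$

It *has profiles* $f^\mu$ if, in addition, $f_n^{[\mu]}\to f^\mu$ in $L^2_{\rm loc}(\mathbf R^\nu)$ for every $\mu$.

Suppose that $(f_n)$ has profiles, that $\|v_n\|_{n,2}$ is bounded, and that $v_n^{[\mu]}\to v^\mu$ weakly in $L^2_{\rm loc}$. Then $f^\mu,v^\mu\in L^2(\mathbf R^\nu)$, and splitting off $D_{n,M}$ gives

$$n^\nu\int v_n\bar f_n\,dm\to\sum_\mu(v^\mu,f^\mu),\qquad(v,f):=(2\pi)^{-\nu}\int v\bar f\,dx.\tag{3.3}$$

For $g\in C_c^\infty$, put $\check g(x)=\int g(t)e^{it\cdot x}dt$. Poisson's formula reads

$$n^{-\nu}\sum_kg(k/n)e^{ik\cdot(\lambda-\theta_\mu)}=\sum_{l\in\mathbf Z^\nu}\check g\big(n(\lambda-\theta_\mu+2\pi l)\big).\tag{3.4}$$

This sequence has profile $\check g$ at $\theta_\mu$ and profile $0$ at the other points.

Write $F=A_n+B_n$, where $A_n$ contains the frequencies $|k|\le n$. We have $\Lambda_\mu(k)=n^{-\nu}\Lambda_\mu(k/n)$. Approximate the truncated functions $t^\alpha\Lambda_\mu(t)$ in $L^2$ by elements of $C_c^\infty$, and use (3.4) and Parseval's identity. The term $U$ contributes $o(1)$ in $\|\cdot\|_{n,2}$. We obtain the following.

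**(P)** The sequence $B_n$ has profiles $B^\mu$. For $0<\eta<1$ and every multi-index $\alpha$, the part of $n^{-|\alpha|}\partial^\alpha A_n$ with frequencies $|k|>\eta n$ has profiles

$$\partial^\alpha\int_{t_1>0,\,\eta<|t|\le1}\Lambda_\mu(t)e^{it\cdot x}dt.$$

On the shell $N<|k|\le2N$, the sequence $L_k$ has $\ell^2$ norm $O(N^{-\nu/2})$ and $\ell^1$ norm $O(1)$. Summing over dyadic shells gives

$$|\nabla^lA_n|\le C_ln^l\quad(l\ge1),\qquad|A_n(\lambda)-A_n(\lambda')|\le C+C\log(1+n|\lambda-\lambda'|).\tag{3.5}$$

Also, if $V$ has spectrum in that shell, interpolation between $L^2$ and $L^\infty$ gives

$$\|V\|_{L^\gamma}\le CN^{\nu/2-\nu/\gamma}\|V\|_{L^2},\qquad\gamma\ge2,\tag{3.6}$$

with $C$ independent of $\gamma$.

LEMMA 3.2. (i) *$A_n^{[\mu]}-A_n(\theta_\mu)\to A^\mu$ locally uniformly.*

(ii) *The sequence $b_n=e^{B_n}-1$ has profiles $e^{B^\mu}-1$.*

(iii) *$e^{-A_n(\theta_\mu)}h^{[\mu]}\to h_\mu$ in $L^2_{\rm loc}$, and $|h_\mu(x)|\asymp|x|^{-d_\mu}$.*

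PROOF. (i) The frequencies $|k|\le\eta n$ contribute $O(\eta|x|)$. The remaining part of $A_n^{[\mu]}$ is uniformly Lipschitz and converges in $L^2_{\rm loc}$ by (P). It therefore converges locally uniformly. Let $\eta\to0$.

(ii) Write $B_n=B_n'+U_n$, where $U_n$ is the contribution of $U$. For $\lambda\in[-\pi,\pi]^\nu\setminus\{0\}$, we have

$$\sum_{N<|k|\le2N}\Lambda_\mu(k)e^{ik\cdot\lambda}=\begin{cases}2d_\mu\log2+O(N|\lambda|+1/N),\\ O\big(1/(N|\lambda|)\big).\end{cases}$$

The first estimate is a comparison with an integral. The second is summation by parts in the coordinate for which $|\lambda_i|$ is largest. Summing over $N=2^in$ gives

$$\operatorname{Re}B_n'(\lambda)=\sum_\mu d_\mu\log^+\frac1{n|\lambda-\theta_\mu|}+O(1).\tag{3.7}$$

By (3.6), there are $\varepsilon_n\to0$ such that, for every integer $l\ge2$,

$$\|U_n\|_{n,l}\le C\varepsilon_n\sum_{i\ge0}2^{-i\nu/l}\le C\varepsilon_nl.$$

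Expanding the exponential, we get, for every fixed $M$,

$$n^\nu\int\big(e^{M|U_n|}-1-M|U_n|\big)\,dm\to0.\tag{3.8}$$

Let $E_n=\{|B_n|>1\}$. Then $n^\nu m(E_n)\le\|B_n\|_{n,2}^2\le C$. Choose $2<\gamma<\gamma'$ with $\gamma'd_\mu<\nu$ for all $\mu$. By (3.7) and (3.8), the quantities

$$n^\nu\int_{E_n}e^{\gamma'\operatorname{Re}B_n'}dm\qquad\text{and}\qquad n^\nu\int_{E_n}e^{M|U_n|}dm$$

are bounded for large $n$. Hölder's inequality then bounds $\|b_n1_{E_n}\|_{n,\gamma}$. Off $E_n$ we have $|b_n|\le e|B_n|\le e$. Consequently $\|b_n\|_{n,\gamma}$ is bounded, and for every measurable set $D$,

$$\|b_n1_D\|_{n,2}\le e\|B_n1_D\|_{n,2}+C\|B_n1_D\|_{n,2}^{1-2/\gamma}.$$

So $b_n$ is concentrated, by (P). Its rescalings converge locally in measure and are bounded in $L^\gamma_{\rm loc}$, so they converge in $L^2_{\rm loc}$.

(iii) The convergence follows from (i) and (ii). Passing to the limit in (3.7) shows that $|h_\mu|$ is bounded above and below on $1\le|x|\le2$. Now use (3.1). □

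LEMMA 3.3. *There are polynomials $Q_n$ with mean $1$ and spectrum in $\{k\succeq0\}\cap\frac n2\Omega$ such that $\rho_n=1-hQ_n$ has profiles.*

PROOF. Take $\chi\in C_c^\infty$ supported in $\frac12\Omega$ and equal to $1$ near $0$. Put $Q_n=\chi(D/n)e^{-A_n}$, which has the required mean and spectrum.

Let $K$ be the Schwartz function with $\int K(y)e^{-it\cdot y}dy=\chi(t)$. It has integral $1$, and all its moments of positive order vanish. Put

$$T_n(\lambda):=e^{A_n(\lambda)}Q_n(\lambda)-1=\int K(y)\big\{e^{A_n(\lambda)-A_n(\lambda-y/n)}-1\big\}\,dy.$$

By (3.5), $T_n$ is uniformly bounded. By Lemma 3.2(i) and dominated convergence, $T_n^{[\mu]}$ converges pointwise. Since $\rho_n=-b_n-T_n-b_nT_n$, it suffices to show that $T_n$ is concentrated.

Expand $\tau\mapsto e^{A_n(\lambda)-A_n(\lambda-\tau y/n)}$ by Taylor's formula, with the remainder expressed through the $\nu$th derivative. The terms of orders $1,\dots,\nu-1$ integrate to zero against $K$. The $\nu$th derivative is the function itself times a sum of products of derivatives of $A_n$ of total order $\nu$. By (3.5) and the weighted arithmetic–geometric mean inequality,

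$$|T_n(\lambda)|\le\int_0^1\!\!\int K_1(y)Z_n(\lambda-\tau y/n)\,dy\,d\tau,\qquad Z_n=\sum_{l=1}^\nu\big|n^{-l}\nabla^lA_n\big|^{\nu/l},$$

where $K_1(y)=C(1+|y|)^C|K(y)|$ is integrable.

By (3.6), the shell $N<|k|\le2N$ contributes $O((N/n)^{l/2})$ to $\|n^{-l}\nabla^lA_n\|_{n,2\nu/l}$. So the frequencies $|k|\le\eta n$ contribute $O(\eta^{1/2})$. The remaining part of $n^{-l}\nabla^lA_n$ is uniformly bounded, and it is concentrated by (P). As $2\nu/l\ge2$ and $\eta$ is arbitrary, $Z_n$ is concentrated.

Minkowski's inequality now gives

$$\|T_n1_{D_{n,2M}}\|_{n,2}\le\|K_1\|_{L^1}\|Z_n1_{D_{n,M}}\|_{n,2}+\|Z_n\|_{n,2}\int_{|y|>M}K_1\,dy,$$

and also $\|T_n\|_{n,2}\le\|K_1\|_{L^1}\|Z_n\|_{n,2}$. Thus $T_n$ is concentrated. □

For the next lemma we need the Logvinenko–Sereda theorem [13]. Suppose that $\Gamma\subset\mathbf R^\nu$ fills at least half of every cube of a fixed side length, and that $g\in L^2$ has Fourier transform supported in a fixed ball. Then $\|g\|_{L^2}\le C\|g\|_{L^2(\Gamma)}$, where $C$ depends only on the side length and the ball.

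Put $\mathcal M_\mu=h_\mu\mathcal E\cap L^2(\mathbf R^\nu)$.

LEMMA 3.4. (i) *Let $f_n$ have spectrum in $n\Omega_+$, and let $\|1-hf_n\|_{n,2}$ be bounded. Then every weak $L^2_{\rm loc}$ limit point of $(1-hf_n)^{[\mu]}$ has the form $1-h_\mu f$ with $f\in\mathcal E$.*

(ii) *For each $v$ in a dense subset of $\mathcal M_\mu$, there are $f_n\in H_{W_n}$ such that $hf_n$ has profile $v$ at $\theta_\mu$ and profile $0$ at the other points.*

PROOF. (i) Put

$$\tilde f_n=e^{A_n(\theta_\mu)}f_n^{[\mu]}\in\mathcal E,\qquad\tilde h_n=e^{-A_n(\theta_\mu)}h^{[\mu]}.$$

The $L^2$ norms of $\tilde h_n\tilde f_n$ on unit cubes are uniformly bounded.

Let $\Gamma_n=\{x:|B_n^{[\mu]}(x)|\le1\}$. On this set, (3.5) gives $|\tilde h_n(x)|\ge c(1+|x|)^{-C}$. Its complement has bounded measure in each period cell. So, for large $n$, the set $\Gamma_n$ fills half of every cube of some fixed side length.

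Choose $\varphi$ with $\hat\varphi\in C_c^\infty$ and $\varphi(0)=1$. For $x_0\in\mathbf R^\nu$, the function $g=\varphi(\cdot-x_0)\tilde f_n$ has Fourier transform supported in a fixed ball. Hence

$$|\tilde f_n(x_0)|\le C\|g\|_{L^2}\le C\|g\|_{L^2(\Gamma_n)}\le C(1+|x_0|)^C.$$

A subsequence of $\tilde f_n$ therefore converges to some $f\in\mathcal E$, both as tempered distributions and weak-star in $L^\infty_{\rm loc}$. By Lemma 3.2(iii), $\tilde h_n\tilde f_n\to h_\mu f$ weakly in $L^2_{\rm loc}$ along this subsequence.

(ii) Let $h_\mu f\in\mathcal M_\mu$, so that $f\in L^2(|x|^{-2d_\mu}dx)$. Fix an interior point $t^0$ of $\Omega_+$. The functions $e^{i\varepsilon t^0\cdot x}f((1-\varepsilon)x)$ converge to $f$ in this weighted space as $\varepsilon\to0$. By convexity, their Fourier transforms are supported in the interior of $\Omega_+$. Multiplying by $\varphi(\varepsilon'x)$ with $\varepsilon'$ small, we see that the functions $h_\mu\check g$ with $g\in C_c^\infty(\operatorname{int}\Omega_+)$ are dense in $\mathcal M_\mu$.

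For such a $g$, let $f_n$ be $e^{-A_n(\theta_\mu)}$ times the polynomial (3.4). Then $f_n\in H_{W_n}$. By (3.4) and (3.5),

$$|e^{A_n}f_n|\le C_M(1+n|\lambda-\theta_\mu|)^{-M}\qquad\text{for every }M.$$

By Lemma 3.2, $hf_n=(1+b_n)e^{A_n}f_n$ has the required profiles. □

3.3. *The limit theorem.*

THEOREM 3.5. *Assume* (C). *Then each infimum* (3.2) *is finite and attained, and $\kappa_\mu>0$ unless $\Lambda_\mu=0$. Moreover,*

$$\lim_{n\to\infty}n^\nu\Big(\frac{\sigma_n^2}{\sigma^2}-1\Big)=\sum_{\mu=1}^s\kappa_\mu,$$

*and* (1.4) *holds for every $j\succ0$, the inner sum there converging absolutely.*

PROOF. We have $\rho_n-R_n=h(\Phi_n-Q_n)\in hH_{W_n}$. By Lemmas 3.1 and 3.3,

$$\|R_n\|_{n,2}\le\|\rho_n\|_{n,2}\le C.$$

Given any subsequence, pass to a further one along which $R_n^{[\mu]}\to R^\mu$ weakly in $L^2_{\rm loc}$ for all $\mu$. Let $\rho^\mu$ be the profiles of $\rho_n$.

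By Lemma 3.4(i), both $R^\mu$ and $\rho^\mu$ are square integrable functions of the form $1-h_\mu f$ with $f\in\mathcal E$. Any two such functions differ by an element of $\mathcal M_\mu$. By Lemma 3.1, Lemma 3.4(ii) and (3.3), $R^\mu$ is orthogonal to $\mathcal M_\mu$. So $R^\mu$ attains the infimum (3.2), and

$$(R^\mu,\rho^\mu)=(R^\mu,R^\mu)=\kappa_\mu.$$

Lemma 3.1 and (3.3) now give

$$n^\nu(\sigma_n^2-1)=n^\nu\int R_n\bar\rho_n\,dm\to\sum_\mu\kappa_\mu.$$

Let $G_{j,n}$ be the part of $G_j$ with frequencies in $\frac n2\Omega$. Since $G_j\in\mathcal A$, we have $G_{j,n}\to G_j$ uniformly and $\|G_j-G_{j,n}\|_{n,2}\to0$. The product $G_{j,n}Q_n$ has spectrum in $W_n$, so $hG_{j,n}Q_n$ is orthogonal to $R_n$. Moreover,

$$G_j-hG_{j,n}Q_n=(G_j-G_{j,n})+G_{j,n}\rho_n$$

has profiles $G_j(\theta_\mu)\rho^\mu$. By Lemma 3.1 and (3.3),

$$n^\nu(\phi_{n,j}-\phi_j)\to\sum_\mu\kappa_\mu\overline{G_j(\theta_\mu)}.$$

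This is the right side of (1.4). Neither limit depends on the subsequence, so both hold for the full sequence.

Finally, suppose that $\kappa_\mu=0$. Then $1/h_\mu$ agrees almost everywhere with some $f\in\mathcal E$. By (3.1), the nonzero entire function $f$ is homogeneous. It is therefore a homogeneous polynomial of degree $d_\mu$.

If $d_\mu=0$, then $2\operatorname{Re}(A^\mu+B^\mu)$ is constant. Its Fourier transform away from the origin is a nonzero multiple of $\Lambda_\mu$, so $\Lambda_\mu=0$.

If $d_\mu\ge1$, then $\nu\ge3$, and $|t|\Lambda_\mu(t)$ is square integrable on $|t|>1$. So $A^\mu+B^\mu$ has a locally square integrable gradient. By the chain rule on almost every line, this gradient equals $-\nabla f/f$, which is an odd function. Its Fourier transform is a nonzero multiple of $t\Lambda_\mu(t)1_{\{t_1>0\}}$, and this is odd only if $\Lambda_\mu=0$. □

REMARK 1. In (C), the bound $o(n^{-\nu})$ cannot be replaced by $O(n^{-\nu})$. An additional singularity changes $(L_k)$ by a sequence whose squared tail is $O(n^{-\nu})$, and by Theorem 3.5 it strictly increases the limit of $n^\nu(\sigma_n^2/\sigma^2-1)$.

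REMARK 2. If $\nu\ge2$, then (3.7) and (3.8) show that $1/w$ is integrable on almost every coordinate circle. So Theorem 2.4 represents $\phi_{n,j}$ for every field satisfying (C). For a minimal field and $S_1=\{k\succ0\}$, we have $g_1(j)=\phi_j$, and (1.4) gives the asymptotics of $\sum_{k\ge2}g_k(j)$.

COROLLARY 3.6. *Let $\nu=1$, $W_n=\{1,\dots,n\}$ and $d<1/2$. If*

$$\sum_{k>n}|L_k-d/k|^2=o(1/n),\tag{3.9}$$

*then, for every $j\ge1$,*

$$\lim_{n\to\infty}n(\phi_{n,j}-\phi_j)=d^2\Big(1-\sum_{u=1}^{j-1}\phi_u\Big).$$

*Condition* (1.2) *implies* (3.9), *and the limit is then that of* (1.3).

PROOF. Condition (C) holds with $s=1$, $\theta_1=0$ and $\Lambda_1(t)=d/|t|$. Take $\Omega=[-1,1]$.

To compute $\kappa_1$, we apply Theorem 3.5 to $w=|1-e^{i\lambda}|^{-2d}$, for which $L_k=d/|k|$. Its partial autocorrelations are $d/(k-d)$. This is Hosking's formula [6] for $|d|<1/2$, and it extends to all $d<1/2$ because the autocovariances are analytic in $d$. Hence

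$$\frac{\sigma_n^2}{\sigma^2}=\prod_{k>n}\Big(1-\frac{d^2}{(k-d)^2}\Big)^{-1}=1+\frac{d^2}n+o(1/n).$$

So $\kappa_1=d^2$, and the first assertion follows from (1.4).

Now assume (1.2). Differentiating $-1/h(z)=\sum_ka_kz^k$ gives $nL_n=\sum_{k=1}^nka_kc_{n-k}$. The sequences $ka_k$ and $c_k$ are regularly varying, with indices $-d$ and $d-1$ in $(-1,0)$. The standard asymptotic formula for such convolutions yields

$$nL_n\to\frac{d\sin(\pi d)}\pi B(1-d,d)=d,$$

which implies (3.9). Finally, $h(z)\to\infty$ as $z\uparrow1$, so $\sum_{k\ge0}a_k=0$. Hence $\sum_{u\ge1}\phi_u=1$. □
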